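# A CENTERPOINT THEOREM FOR THE STAHEL–DONOHO OUTLYINGNESS UNDER A QUANTILE RATIO CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breakdown results for projection based estimators pass from the univariate projections to the multivariate sample, but they show only that the bias is finite. We ask what this passage costs in dimension $p$. Fix $0<u\le 2v-1<1$. Consider the samples for which, in every projection, the shortest interval holding a fraction $v$ of the data has positive length, at most $K$ times that of the shortest interval holding a fraction $u$. Neither symmetry nor moment bounds are assumed. If $K$ is below the value $\tan(\pi v/2)/\tan(\pi u/2)$ of the Cauchy law, then the smallest Stahel–Donoho outlyingness, the reciprocal of the largest halfspace depth and the bias of the projection median are bounded independently of $p$. All three bounds fail for every $K$ above that value. If $K$ is the value of the symmetric stable law of index $\alpha<1$, then the worst case of the smallest outlyingness is $p^{1/\alpha-1+o(1)}$ as $p$ and $n/p$ tend to infinity. So is the minimax bias of affine equivariant location estimators when a fixed fraction of the $n$ points is replaced. Outlyingness and bias are measured in units of a modified MAD whose rank, plus or minus the number of replaced points, stays between $un$ and $vn$.

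*AMS 2020 subject classifications.* Primary 62F35; secondary 62H12, 52A35, 60E07.

*Key words and phrases.* Centerpoint, maximum bias, modified MAD, projection median, stable law, Stahel–Donoho outlyingness.

---

A breakdown point says whether the bias of an estimator is finite. It does not say how large the bias is. For estimators based on projections one would like a bound in terms of a univariate quantity, checked direction by direction, and one would like to know how this bound depends on the dimension. We begin with the univariate quantity.

For a sample $X_n$ of $n$ real numbers and $0\le k\le n-1$, write $\operatorname{mad}_k(X_n)$ for the modified MAD of Gather and Hilker (1997). It is the mean of the absolute deviations from $\operatorname{med}(X_n)$ that have ranks $\lceil (n+k)/2\rceil$ and $\lfloor (n+k)/2\rfloor+1$. For $0<w<1$, let $s_w(X_n)$ be half the length of a shortest closed interval containing at least $wn$ of the points. Throughout we fix two levels with

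$$0<u\le 2v-1<1, \tag{1}$$

and we call a pair $(k,m)$ of nonnegative integers *admissible* if

$$un+m\le (n+k)/2<vn-m. \tag{2}$$

When $k/n$ is small enough, any given fraction $m/n<1/2$ is admissible for suitable levels. By $X_{n,m}$ we mean any sample obtained from $X_n$ by replacing at most $m$ points.

**LEMMA 1.** *Let $(k,m)$ be admissible, and let $I$ be a closed interval of length $2s$ that contains at least $vn$ points of $X_n$. Then*

$$\operatorname{med}(X_{n,m})\in I\qquad\text{and}\qquad s_u(X_n)\le \operatorname{mad}_k(X_{n,m})\le 2s .$$

All proofs are collected in the Appendix. By Lemma 1, the ratio $s_v/s_u$ controls implosion and explosion together. Its critical values come from the stable laws. For $0<\alpha\le2$, let $\theta$ have characteristic function $\exp(-|y|^\alpha)$, and let $H_\alpha$ be the distribution function of $|\theta|$. For a probability measure $\nu$ on $[0,\infty]$, put

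$$G_\nu(t)=\int H_\alpha(t/r)\,\nu(dr),\qquad 0<t<\infty .$$

Let $\kappa(\alpha)$ be the smallest $K$ for which some $\nu$ satisfies

$$G_\nu(1)\le u\qquad\text{and}\qquad G_\nu(K)\ge v. \tag{3}$$

Thus $\kappa(\alpha)$ is the least ratio $s_v/s_u$ among scale mixtures of the law of $\theta$.

**LEMMA 2.** *The function $\kappa$ is continuous and strictly decreasing on $(0,2]$, and it tends to infinity at $0$. For $\alpha\le1$ and for $\alpha=2$ it equals $H_\alpha^{-1}(v)/H_\alpha^{-1}(u)$. In particular,*

$$\kappa(1)=\frac{\tan(\pi v/2)}{\tan(\pi u/2)} .$$

For $u=1/2$ and $v=3/4$, the normal value is $\kappa(2)\approx1.71$ and the Cauchy value is $\kappa(1)=1+\sqrt2$.

Now let $X_n=\{x_1,\dots,x_n\}$ be a sample in $\mathbb R^p$, with projections $a'X_n$. Given $K\ge1$, we call $X_n$ *regular* if

$$0<s_v(a'X_n)\le K\,s_u(a'X_n)\qquad\text{for all }a\ne0. \tag{4}$$

By compactness, (4) holds for some $K$ exactly when every hyperplane contains fewer than $un$ of the points. It is therefore a quantitative form of the bound on multiplicities used by Gather and Hilker. Restriction (1) says that the rank $vn$ exceeds $n/2$ by at least half the tolerated multiplicity, which is the shift in their optimal choice of $k$.

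Suppose that a population satisfies (4) at levels $u'<u$ and $v'>v$. By the Vapnik–Chervonenkis bound, a random sample from it is then regular with probability tending to one as $n/p\to\infty$.

In each direction, (4) leaves a fraction $1-v$ of the data unrestricted, and these points may change with the direction. Nevertheless the two quantiles control a moment, with one set of weights for all directions. From here on, $C$ denotes a finite constant that depends only on $u,v,K,\alpha$ and, in Theorem 1, on $w$.

**THEOREM 1.** *Let $0<\alpha\le2$, $K<\kappa(\alpha)$ and $0<w<v$. For every regular sample, of any size and dimension, there are weights $\omega_i\in[0,1]$ with $\sum_i\omega_i\ge wn$ such that*

$$\frac1n\sum_{i=1}^n\omega_i\,|a'x_i-\operatorname{med}(a'X_n)|^\alpha\le C\,s_v(a'X_n)^\alpha\qquad\text{for all }a .$$

If there were no such weights, a combination of directions with independent stable coefficients would produce a projection that is close to a stable scale mixture. That projection would violate (4).

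We apply Theorem 1 to the smallest Stahel–Donoho outlyingness,

$$r_k(X_n)=\min_{t\in\mathbb R^p}\ \sup_{a\ne0}\frac{|a't-\operatorname{med}(a'X_n)|}{\operatorname{mad}_k(a'X_n)} .$$

It measures how well one point can represent the medians of all projections. The projection median $T_k(X_n)$ is the centroid of the set of minimizers. If some denominator vanishes, we let $T_k$ be the sample mean. The counterpart of $r_k$ for scatter is the infimum $d_k(X_n)$ of all $d$ for which some positive definite matrix $V$ satisfies

$$(a'Va)^{1/2}\le \operatorname{mad}_k(a'X_n)\le d\,(a'Va)^{1/2}\qquad\text{for all }a .$$

The *depth* of a point is the smallest fraction of the sample in a closed halfspace containing that point. The maximum bias of a location estimator $T$ is

$$B(X_n,m;T)=\sup_{X_{n,m}}\ \sup_{a\ne0}\frac{|a'T(X_{n,m})-a'T(X_n)|}{\operatorname{mad}_k(a'X_n)} .$$

**THEOREM 2.** *Let $0<\alpha\le2$ and $K<\kappa(\alpha)$, let $(k,m)$ be admissible, and let $X_n$ be regular.*

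(a) *We have $d_k(X_n)\le Cp^{1/\alpha-1/2}$.*

(b) *If $\alpha\le1$, then $r_k(X_n)\le Cp^{1/\alpha-1}$ and $B(X_n,m;T_k)\le Cp^{1/\alpha-1}$.*

(c) *If $\alpha=1$, then some point has depth at least $1/C$.*

**THEOREM 3.** *Let $0<\alpha<2$ and $K>\kappa(\alpha)$. There is a $C$ such that the following statements hold whenever $p\ge C$, $n\ge Cp$ and $(k,m)$ is admissible.*

(a) *Some regular sample has $d_k(X_n)\ge p^{1/\alpha-1/2}/C$.*

(b) *If $\alpha<1$, some regular sample has $r_k(X_n)\ge p^{1/\alpha-1}/C$ and no point of depth greater than $Cp^{\alpha-1}$.*

(c) *If $\alpha<1$, then for every affine equivariant location estimator $T$ there is a regular sample with*

$$B(X_n,m;T)\ge \frac{m}{Cn}\,p^{1/\alpha-1}.$$

(d) *Let $\alpha\ge1$, and let $V$ be an affine equivariant scatter estimator that is positive definite at regular samples. Then there are regular samples $X_n$ and $X_{n,m}$ and a direction $a\neq 0$ with*

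$$a'V(X_{n,m})a\ \ge\ \bigl(p^{1/\alpha-1/2}/C\bigr)^{m/n}\,a'V(X_n)a .$$

By Lemma 2, each $K$ above the normal value equals $\kappa(\alpha)$ for exactly one $\alpha<2$. Applying Theorem 2 with slightly smaller indices and Theorem 3 with slightly larger ones gives the exact exponents.

**COROLLARY 1.** *Let $K=\kappa(\alpha)$ with $0<\alpha<2$. Let $p\to\infty$ and $n/p\to\infty$, and let $(k,m)$ be admissible with $m/n$ bounded away from zero. Take suprema over regular samples and infima over affine equivariant location estimators. Then $\sup d_k(X_n)=p^{1/\alpha-1/2+o(1)}$. If $\alpha<1$, then*

$$\sup r_k(X_n)=p^{1/\alpha-1+o(1)},\qquad \inf_T\,\sup B(X_n,m;T)=p^{1/\alpha-1+o(1)},$$

*and $T_k$ attains the second rate. These two quantities are at most $p^{o(1)}$ if $\alpha=1$, and they are bounded if $\alpha>1$.*

For location, then, the threshold is the Cauchy value. Below it, univariate robustness carries over to all dimensions at the cost of a constant factor. Above it, every affine equivariant estimator loses a power of $p$ in the worst case. The projection median attains the best exponent without using $K$, $u$ or $v$. This holds for every admissible $k$, including the values $p-1$ and $p$ of Gather and Hilker whenever they satisfy (2). For scatter, Theorem 3(d) excludes a dimension-free bias bound at a fixed contamination fraction as soon as $K$ exceeds the normal value.

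Some restriction like (1) is needed. Let $v=1-1/q$ with an integer $q\ge3$, and let $2v-1<u<v$. The Appendix shows that, for a suitable $K$, the quantity $r_k$ is then unbounded on regular samples in the fixed dimension $q-1$.

Three points remain open. We do not know whether $r_k$ is bounded at $K=\kappa(1)$ itself. We do not claim that the exponents for depth in Theorem 3(b) and for scatter bias in Theorem 3(d) are sharp. Finally, the constants in Theorems 1 and 2 come from a compactness argument and are not explicit.

The passage from projections to breakdown points is due to Tyler (1994), with the tuning corrected by Gather and Hilker (1997); see Zuo (2003) for the projection median. Adrover and Yohai (2002) showed that the maximum bias of this estimator does not depend on the dimension at spherical distributions; see also Zuo, Cui and Young (2004). Depersin and Lecué (2021) give nonasymptotic bounds in models that come with a location parameter and a scatter matrix. Our step from $r_k$ to the bias is the triangle inequality used in that literature. The difficulty here is that no center is given. Maronna, Stahel and Yohai (1992) introduced scatter estimators that fit a quadratic form to the scales of all projections. For depth, Rado's (1946) bound $1/(p+1)$ holds without assumptions, while the dimension-free bounds of Grünbaum (1960) and Caplin and Nalebuff (1991) assume concavity properties of a density.

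The methods come from the theory of $L_\alpha$ spaces. Finding weights by a minimax argument is the method of the factorization theorems of Nikishin (1970), Rosenthal (1973) and Maurey (1974). Versions with a given center and a given norm appear in robust statistics in Steinhardt, Charikar and Valiant (2018) and Hopkins, Li and Zhang (2020). The role of $\ell_\alpha$ spaces and stable mixtures as obstructions goes back to Rosenthal, to Maurey and Pisier (1976) and to Aldous (1981). Our location example is a finite version of Day's (1940) theorem that $L_\alpha$ has trivial dual for $\alpha<1$. In it the median is a quasi-linear functional, in the sense of Kalton (1978), that is far from all linear ones. What we add is that two quantiles suffice, the exact constant $\kappa(\alpha)$, and the matching statistical bounds.

## APPENDIX

**PROOF OF LEMMA 1.** By (2), $I$ contains more than $(n+k)/2$ points of $X_{n,m}$. It therefore contains their median, and at least $\lfloor (n+k)/2\rfloor+1$ absolute deviations are at most $2s$. On the other hand, at least $(n+k)/2$ points of $X_{n,m}$ lie within $\operatorname{mad}_k(X_{n,m})$ of the median. At least $un$ of these belong to $X_n$. □

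**PROOF OF LEMMA 2.** We use the standard representation

$$\theta_\beta\overset{d}{=}W^{1/\alpha}\theta_\alpha,\qquad 0<\beta<\alpha\le2, \tag{5}$$

where the subscript is the index of stability, and $W$ is positive stable of index $\beta/\alpha$ and independent of $\theta_\alpha$. In particular, every symmetric stable law is a scale mixture of centered normal laws. Among intervals of a given length, it therefore gives most mass to the centered one.

The function $H_\alpha(t/r)$ is jointly continuous on $(0,2]\times(0,\infty)\times[0,\infty]$, and the set of measures $\nu$ is weakly compact. Hence the minimum defining $\kappa$ is attained, and $\kappa$ is lower semicontinuous.

Since $u<v$, a measure satisfying (3) charges $(0,\infty)$, so $G_\nu$ is strictly increasing. If $K>\kappa(\alpha)$, we can therefore rescale an optimal $\nu$ slightly and then truncate it, to obtain

$$G_\nu(1)<u,\qquad G_\nu(K)>v,\qquad \nu\text{ compactly supported in }(0,\infty). \tag{6}$$

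These inequalities persist for nearby indices. Hence $\kappa$ is also upper semicontinuous.

Next let $\beta<\alpha$ and $K=\kappa(\beta)$. By (5), condition (3) holds for the index $\alpha$ with a measure $\nu$ whose support is all of $[0,\infty]$. The curve $r\mapsto(H_\alpha(1/r),H_\alpha(K/r))$ does not lie on a line. Its barycenter under $\nu$ is therefore an interior point of its convex hull. So another measure satisfies both inequalities in (3) strictly, and $\kappa(\alpha)<K$.

Suppose that $\log|\theta|$ has a log-concave density $\varphi$. Then $\Psi(z)=H_\alpha(KH_\alpha^{-1}(z))$ is increasing and concave on $[0,1]$, because its derivative at $z=H_\alpha(e^y)$ is $\varphi(y+\log K)/\varphi(y)$. If (3) holds, Jensen's inequality gives

$$v\le G_\nu(K)\le\Psi(G_\nu(1))\le\Psi(u).$$

Thus $K\ge H_\alpha^{-1}(v)/H_\alpha^{-1}(u)$, and a point mass attains equality. [Compare Lewis and Thompson (1981).]

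Log-concavity is immediate for $\alpha=2$, and also for $\alpha=1$, where $\varphi(y)=1/(\pi\cosh y)$. Simon (2011) proved that the logarithm of a positive stable variable of index at most $1/2$ has a log-concave density. Since convolution preserves log-concavity, (5) then covers all $\alpha\le1$.

Finally, $|\theta|^{-\alpha}$ converges in law to a standard exponential variable as $\alpha\to0$ [Cressie (1975)]. Hence $\kappa(\alpha)^\alpha\to\log u/\log v>1$, and $\kappa(\alpha)\to\infty$. □

For a regular sample, let $P$ denote the empirical measure and $Pf$ the sample mean of a function $f$. Condition (4) gives $s_v(f)\le Ks_u(f)$ for the sample values of every affine function $f$ on $\mathbb R^p$. For such $f$, put

$$\|f\|=\min\{t\ge0: P(|f|\le t)\ge v\},\qquad \mathcal B=\{f:\|f\|\le1\}.$$

The function $\|\cdot\|$ is continuous, absolutely homogeneous and positive for $f\ne0$. So $\mathcal B$ is a compact symmetric neighborhood of zero in a space of dimension $p+1$. It need not be convex. Since an interval of mass greater than $1/2$ contains the median,

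$$\|a'x-\operatorname{med}(a'X_n)\|\le 2s_v(a'X_n). \tag{7}$$

**LEMMA 3.** *There is a constant $D$, depending only on $v$ and $K$, such that $\|f+g\|\le D$ for every regular sample and all $f,g\in\mathcal B$.*

**PROOF.** For $r\in[0,1]$ we have $P(|f+rg|\le2)\ge2v-1\ge u$. By (4), there is a set $A_r$ with $P(A_r)\ge v$ on which $f+rg$ varies by at most $4K$.

Put $d=1+64K/(2v-1)$. Call two sample points *distant* if the differences $\Delta f,\Delta g$ of their values satisfy $\max(|\Delta f|,|\Delta g|)>d$. If a distant pair has $|\Delta f+r\Delta g|\le4K$ for some $r\in[0,1]$, then $|\Delta g|>d-4K\ge d/2$. The set of such $r$ therefore has length at most $16K/d$.

By averaging, there is an $r$ for which the distant pairs in $A_r\times A_r$ have mass at most $16K/d$. Hence some point of $A_r$ is distant only from a part of $A_r$ of mass at most $32K/d<v-1/2$. The set $A$ of points not distant from it has $P(A)>1/2$.

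The set $A$ meets both $\{|f|\le1\}$ and $\{|g|\le1\}$, so $|f|,|g|\le1+2d$ on $A$. It also meets $A_1$. Thus $|f+g|\le2+4d+4K$ on $A_1$. □

The next lemma separates the gross outliers from the rest of the sample by one affine function.

**LEMMA 4.** *For each $\tau\in(0,1)$ there is a number $L$, depending only on $\tau$, $v$ and $K$, with the following property. Every regular sample has a subset $\Omega$ and an affine function $h$ such that*

$$P(\Omega)\ge v,\qquad |h|\le\tau\ \text{ on }\Omega,\qquad P(\Omega^c\cap\{|h|\le1/\tau\})\le\tau, \tag{8}$$

$$P(\Omega\cap\{|g|>L\})\le2\tau\qquad\text{for all }g\in\mathcal B. \tag{9}$$

**PROOF.** Let $M(t)=\max_{g\in\mathcal B}P(|g|>t)$ and $\Lambda=\max(\tau^{-2},2D/\tau)$. The function $M$ is nonincreasing with values in $[0,1]$. So there is a $t=\Lambda^i$, with $0\le i<\lceil1/\tau\rceil$, such that

$$M(t)-M(\Lambda t)\le\tau .$$

Choose $g_0\in\mathcal B$ with $P(|g_0|>\Lambda t)=M(\Lambda t)$. Then $P(t<|g_0|\le\Lambda t)\le\tau$. Hence (8) holds for $\Omega=\{|g_0|\le t\}$ and $h=\tau g_0/t$.

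Let $g\in\mathcal B$. By Lemma 3,

$$P(|g+rg_0|>Dt)\le M(t)\qquad\text{for all }r\in[0,1].$$

A point with $|g_0|>\Lambda t$ belongs to this event for all $r$ outside a set of length at most $2D/\Lambda\le\tau$. A point of $\Omega$ with $|g|>(D+1)t$ belongs to it for all $r$. Integration over $r$ gives

$$M(\Lambda t)-\tau+P(\Omega\cap\{|g|>(D+1)t\})\le M(t).$$

This proves (9) with $L=(D+1)\Lambda^{\lceil1/\tau\rceil}$. □

**PROOF OF THEOREM 1.** We may assume that $w>\max(u,1/2)$. We claim that there is a $C$ such that, for every regular sample and every finite convex combination $\Phi=\sum_{j\ge1}\lambda_j|g_j|^\alpha$ with $g_j\in\mathcal B$,

$$P(\Phi\le C)\ge w. \tag{10}$$

Suppose that this holds. The functions $\Phi$, viewed as vectors in $\mathbb R^n$, form a compact convex set. So do the weight vectors $\omega\in[0,1]^n$ with $P\omega\ge w$. For each $\Phi$, the indicator $\omega$ of $\{\Phi\le C\}$ has $P(\omega\Phi)\le C$. By the minimax theorem, one $\omega$ serves for all $\Phi$, so that

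$$P(\omega|f|^\alpha)\le C\|f\|^\alpha\qquad\text{for all affine }f. \tag{11}$$

Together with (7), this is the theorem.

Assume now that the claim is false. For each $\tau=1/2,1/3,\dots$, take $L$ from Lemma 4. Choose a regular sample and a combination $\Phi$ with

$$P(\Phi\le L^\alpha\tau^{-1-\alpha})<w,$$

and let $\Omega$ and $h$ be as in that lemma. All limits below are taken as $\tau\to0$. The sample size and the dimension may vary with $\tau$.

*Step 1: normalization.* Fix $w'\in(w,v)$. For $c\ge0$, put

$$f_0=h,\qquad f_j=c\lambda_j^{1/\alpha}g_j\quad(j\ge1),\qquad R^\alpha=\sum_{j\ge0}|f_j|^\alpha=|h|^\alpha+c^\alpha\Phi .$$

The mean $PH_\alpha(1/R)$ is continuous in $c$. By (8), it is at least $vH_\alpha(1/\tau)$ at $c=0$. It is at most $w+H_\alpha(\tau)$ when $c^\alpha L^\alpha=\tau$. For small $\tau$ we can thus fix $c$ so that

$$PH_\alpha(1/R)=w',\qquad c^\alpha L^\alpha\le\tau .$$

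Along a subsequence, the law of $R$ under $P$ converges to a measure $\nu$ on $[0,\infty]$, and $G_\nu(1)=w'$. Let $\mu$ be the mixture of the laws of $r\theta$ over $0\le r<\infty$ with respect to $\nu$. It is a subprobability measure, and it gives mass $G_\nu(t)$ to both $(-t,t)$ and $[-t,t]$.

*Step 2: two typical points of $\Omega$ use different functions $f_j$.* Put

$$O(x,z)=\sum_{j\ge0}\min(|f_j(x)|,|f_j(z)|)^\alpha .$$

For $x,z\in\Omega$, the term with $j=0$ is at most $\tau^\alpha$. A term with $j\ge1$ is at most

$$c^\alpha\lambda_jL^\alpha+|f_j(x)|^\alpha\,1\{|g_j(z)|>L\}.$$

By (9), for every $x\in\Omega$,

$$\int_\Omega O(x,z)\,P(dz)\le\tau^\alpha+\tau+2\tau R(x)^\alpha .$$

Hence the integral of $O(x,z)/(1+R(x)^\alpha)$ over $\Omega\times\Omega$ tends to zero.

For every $\eta\in(0,1/2)$ there is a $C_\eta$ such that, for all real $y_1,y_2$,

$$|y_1-y_2|^\alpha\ge(1-\eta)(|y_1|^\alpha+|y_2|^\alpha)-C_\eta\min(|y_1|,|y_2|)^\alpha .$$

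Indeed, we may assume that $|y_2|\le|y_1|=1$. For small $|y_2|$ the last term is not needed, and otherwise a large $C_\eta$ makes the right side negative.

Write $\Delta(x,z)=\sum_j|f_j(x)-f_j(z)|^\alpha$ and $S(x,z)=R(x)^\alpha+R(z)^\alpha$. By Markov's inequality, for each fixed $\eta$,

$$\Delta\ge(1-2\eta)S-\eta \tag{12}$$

on $\Omega\times\Omega$, except on a set of pairs whose mass tends to zero.

*Step 3: a projection with limit law $\mu$.* Let $\theta_0,\theta_1,\dots$ be independent copies of $\theta$, and form the random affine function $F=\sum_j\theta_jf_j$. For each $x$, the variable $F(x)$ has the law of $R(x)\theta$. For real $y\neq0$,

$$\operatorname{Var}P(1_\Omega e^{iyF})=\iint_{\Omega\times\Omega}\bigl(e^{-|y|^\alpha\Delta}-e^{-|y|^\alpha S}\bigr)\,dP\,dP .$$

Where (12) holds, the integrand is at most

$$\sup_{s\ge0}\bigl(e^{-|y|^\alpha((1-2\eta)s-\eta)}-e^{-|y|^\alpha s}\bigr),$$

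which tends to zero with $\eta$. Elsewhere it is at most one. So the variance tends to zero.

Let $\psi$ be smooth with compact support. Fourier inversion, Minkowski's inequality and dominated convergence give $\operatorname{Var}P(1_\Omega\psi(F))\to0$. By (8), we have $R>1/\tau$ on $\Omega^c$, apart from mass $\tau$. Hence $E|P(1_{\Omega^c}\psi(F))|\to0$. Moreover $E\,P\psi(F)\to\int\psi\,d\mu$, because $r\mapsto E\psi(r\theta)$ is continuous and vanishes at infinity.

Thus $P\psi(F)\to\int\psi\,d\mu$ in probability. Take a countable dense family of such functions $\psi$, pass to a subsequence along which all these limits hold almost surely, and fix an outcome. We obtain affine functions $F$ whose empirical laws converge vaguely to $\mu$.

*Step 4: the contradiction.* There is a $t>0$ with

$$G_\nu(t)>u\qquad\text{and}\qquad G_\nu(Kt)<v. \tag{13}$$

To see this, let $t_0=\inf\{t>0:G_\nu(t)>u\}$, so that $t_0\le1$. If $t_0=0$, take $t=1/K$. Otherwise $G_\nu(t_0)=u$, and $G_\nu(Kt_0)<v$ because $K<\kappa(\alpha)$. In that case take $t$ slightly larger than $t_0$.

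By (13), $s_u(F)\le t$ for small $\tau$. By (4), some interval of length $2Kt$ then has empirical mass at least $v$. This interval meets $(-1,1)$, whose mass tends to $w'>1/2$. Along a further subsequence its center therefore converges to some $b$, and

$$\mu([b-Kt,b+Kt])\ge v.$$

But centered intervals have the largest $\mu$-mass. So the left side is at most $G_\nu(Kt)<v$. This contradiction proves (10). □

**PROOF OF THEOREM 2.** Take $w=(u+v)/2$ and weights satisfying (11). We abbreviate $s_u(a'X_n)$ and $s_v(a'X_n)$ to $s_u$ and $s_v$. For any $b$, fewer than $un$ points have $|a'x_i-b|<s_u$. Hence

$$P(\omega|a'x-b|^\beta)\ge(w-u)s_u^\beta\qquad\text{for all }\beta>0. \tag{14}$$

(a) Define $N(a)\geq 0$ by

$$N(a)^\alpha=n^{-2}\sum_{i,j}\omega_i\omega_j|a'(x_i-x_j)|^\alpha .$$

By (14) and Theorem 1,

$$w(w-u)s_u^\alpha\le N(a)^\alpha\le4Cs_v^\alpha .$$

By (4) and Lemma 1, $N(a)$ and $\operatorname{mad}_k(a'X_n)$ thus agree up to constant factors.

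It remains to compare $N$ with a Euclidean norm. We repeat the argument of Lewis (1978); for $\alpha<1$ see Schechtman and Zvavitch (2001). Write $N(a)^\alpha=\sum_l|a'y_l|^\alpha$, where the $y_l$ are nonzero and span $\mathbb R^p$. Let $A$ minimize $\sum_l|Ay_l|^\alpha$ subject to $\det A=1$. Put $c_l=|Ay_l|^\alpha$ and $z_l=Ay_l/|Ay_l|$.

The first order condition says that $\sum_lc_lz_lz_l'$ is a multiple of the identity matrix. After rescaling $A$ it equals the identity, and then $\sum_lc_l=p$. For a unit vector $a$, Hölder's inequality gives

$$1=\sum_lc_l|a'z_l|^2\le\sum_lc_l|a'z_l|^\alpha=N(A'a)^\alpha\le p^{1-\alpha/2}.$$

This proves (a).

(b) Let $\rho>0$ be the largest constant function in the convex hull of $\mathcal B$. By Carathéodory's theorem, $\rho=\sum_{j=1}^{p+2}\lambda_jg_j$ is a convex combination of elements of $\mathcal B$. Since $\alpha\le1$, (11) yields

$$w\rho^\alpha\le\sum_j\lambda_j^\alpha P(\omega|g_j|^\alpha)\le C(p+2)^{1-\alpha}.$$

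A supporting hyperplane at $\rho$ gives a linear functional that takes the value $1$ at the constant function $1$ and is bounded by $\rho$ on $\mathcal B$. Every linear functional with the first property is evaluation at some point $t\in\mathbb R^p$. Thus $|f(t)|\le\rho\|f\|$ for all affine $f$. By (7), (4) and Lemma 1, $r_k(X_n)\le2K\rho$. This is the first assertion.

Now put $r=r_k(X_n)$. By Lemma 1, the modified MADs of $a'X_n$ and $a'X_{n,m}$ both lie in $[s_v/K,2s_v]$, and their medians differ by at most $2s_v$. Hence

$$|a'T_k(X_n)-\operatorname{med}(a'X_{n,m})|\le2(r+1)s_v ,$$

and so $r_k(X_{n,m})\le2K(r+1)$. It follows that

$$|a'T_k(X_{n,m})-a'T_k(X_n)|\le(4K+2)(r+1)s_v .$$

Therefore $B(X_n,m;T_k)\le6K^2(r+1)$.

(c) By Lemma 2, there is a $\beta>1$ with $K<\kappa(\beta)$. Take the weights of Theorem 1 for the index $\beta$. Let $Q$ be the probability measure proportional to them, let $t$ be its mean, and put $f(x)=a'(x-t)$.

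Theorem 1 gives $(Q|f|^\beta)^{1/\beta}\le2(C/w)^{1/\beta}s_v$. By (14), the identity $Qf=0$ and Hölder's inequality,

$$(w-u)s_u\le Q|f|=2Qf^+\le2(Q|f|^\beta)^{1/\beta}\,Q(f>0)^{1-1/\beta}.$$

By (4), $Q(f>0)$ is bounded below by a positive constant, uniformly in $a\neq 0$. So is $P(f>0)\ge wQ(f>0)$. □

For the lower bounds, let $K>\kappa(\alpha)$. Let $R$ now be a random variable with a law $\nu$ as in (6), independent of all other variables introduced below. As in the proof of the breakdown bound of Davies (1987), we apply an affine map $A$ to a part of the sample. We call

$$\{Ax_1,\dots,Ax_j,x_{j+1},\dots,x_n\},\qquad 0\le j\le n,$$

the *$A$-hybrids* of $X_n$.

**LEMMA 5.** *There are $\delta>0$ and $C$, depending only on $u,v,K,\alpha$, with the following property. Let $x$ be a random vector in $\mathbb R^p$, and let $\mathcal A$ be a set of affine bijections that includes the identity. Suppose that for each nonconstant affine $f$ there are numbers $b(f)$ and $\sigma(f)>0$, and a variable $\xi_f$ with the law of $R\theta$, such that*

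$$\Pr\left(\left|\frac{f(Ax)-b(f)}{\sigma(f)}-\xi_f\right|>\delta\right)\le\delta\qquad\text{for all }A\in\mathcal A. \tag{15}$$

*Let $X_n$ consist of $n\ge Cp$ independent copies of $x$. Then, with probability at least $1/2$, all $A$-hybrids $Z$ with $A\in\mathcal A$ are regular and satisfy*

$$|\operatorname{med}f(Z)-b(f)|\le K\sigma(f),\qquad \sigma(f)\le\operatorname{mad}_kf(Z)\le2K\sigma(f) \tag{16}$$

*for all such $f$ and all $k$ for which $(k,0)$ is admissible.*

**PROOF.** Choose $\gamma>0$ with $G_\nu(1)<u-2\gamma$ and $G_\nu(K)>v+2\gamma$. The distribution function of $R\theta$ is uniformly continuous. So for small $\delta$, (15) implies that it is uniformly within $\gamma/2$ of the distribution function of $(f(Ax)-b(f))/\sigma(f)$.

Put

$$U_j=\sup_H\Bigl|\sum_{i\le j}\bigl(1\{x_i\in H\}-\Pr(x\in H)\bigr)\Bigr|,$$

where $H$ runs over the closed halfspaces. These form a class of Vapnik–Chervonenkis dimension $p+1$. Hence $EU_n\le C_0\sqrt{np}$ with an absolute constant $C_0$ [Vershynin (2018), Theorem 8.3.23]. The sequence $U_j$ is a submartingale. By Doob's inequality, $\max_jU_j\le\gamma n/6$ with probability at least $1/2$ when $n\ge Cp$.

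On this event, the number of points of any hybrid in any closed halfspace is within $\gamma n/2$ of its expectation. So the empirical law of $(f(Z)-b(f))/\sigma(f)$ differs from the law of $R\theta$ by at most $2\gamma$ on every interval. It gives mass less than $u$ to each interval of length $2$, and mass greater than $v$ to $[-K,K]$. This proves (4), and (16) follows from Lemma 1. □

**PROOF OF THEOREM 3.** Parts (c) and (d) are trivial for $m=0$ once a regular sample exists. For $m\ge1$, we can pass from $X_n$ to $AX_n$ through $A$-hybrids in at most $\lceil n/m\rceil\le2n/m$ steps, replacing at most $m$ points in each step.

*The sample for* (b) *and* (c). Let $\alpha<1$ and $q=p+1$. Identify $\mathbb R^p$ with the hyperplane of $\mathbb R^q$ on which the coordinates sum to one. An affine function $f$ is determined by its values $f_i=f(e_i)$ at the unit vectors. Let $J$ be uniform on $\{1,\dots,q\}$, and let the $\theta_{ij}$ be copies of $\theta$, all independent. For a constant $\lambda\geq1$ to be chosen, put

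$$x=e_J+\lambda q^{-2/\alpha}R\sum_{i,j}\theta_{ij}(e_i-e_j),\qquad \sigma(f)=\lambda\Bigl(q^{-2}\sum_{i,j}|f_i-f_j|^\alpha\Bigr)^{1/\alpha}.$$

Then $f(x)=f_J+\sigma(f)\xi_f$, where $\xi_f$ has the law of $R\theta$. Let $b(f)$ minimize $E|f_J-b|^\alpha$ among $b\in\{f_1,\dots,f_q\}$. Then

$$E|f_J-b(f)|^\alpha\le(\sigma(f)/\lambda)^\alpha .$$

Split $\{1,\dots,q\}$ into two parts of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. For $l=1,2$, let $\pi_l$ map $\{1,\dots,q\}$ into the $l$th part so that no index has more than three preimages. Define linear maps by $\Pi_le_i=e_{\pi_l(i)}$, and put

$$A_l=(1-\eta)I+\eta\Pi_l,\qquad 0<\eta<1/2 .$$

These maps preserve the coordinate sum and satisfy $\|A_ly\|_1\ge(1-2\eta)\|y\|_1$. They are therefore affine bijections of the hyperplane.

We have $f(A_lx)=f(x)+\eta g(x)$, where $g_i=f_{\pi_l(i)}-f_i$. Since $\alpha<1$,

$$E|g_J|^\alpha\le4(\sigma(f)/\lambda)^\alpha,\qquad \sigma(g)^\alpha\le2\lambda^\alpha E|g_J|^\alpha\le8\sigma(f)^\alpha .$$

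Furthermore,

$$\frac{f(A_lx)-b(f)}{\sigma(f)}-\xi_f=\frac{f_J-b(f)+\eta g_J}{\sigma(f)}+\eta\,\frac{\sigma(g)}{\sigma(f)}\,\xi_g .$$

The first term on the right has $\alpha$th absolute moment at most $5\lambda^{-\alpha}$. The second is at most $8^{1/\alpha}\eta|\xi_g|$ in absolute value. The same bounds apply to the identity, with $g=0$. So (15) holds for $\mathcal A=\{I,A_1,A_2\}$ if $\lambda$ is large and $\eta$ is small, and both can be chosen independently of $p$.

If $f$ is one of the $q$ coordinate functions, then $b(f)=0$ and

$$\sigma(f)\le\sigma_0:=\lambda(2/q)^{1/\alpha}.$$

The variable $R$ is bounded, and $\Pr(|\theta|>t)=O(t^{-\alpha})$. Hence $\Pr(f(x)\ge1/q)\le C_1q^{\alpha-1}$ with a constant $C_1\ge1$. For $n\ge q$, Chernoff's bound shows that each coordinate reaches $1/q$ at no more than $2C_1nq^{\alpha-1}$ sample points, except with probability $q\exp(-q^\alpha/3)$. For large $p$ we can thus fix a sample $X_n$ that has this property and satisfies the conclusion of Lemma 5.

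(b) Every point $t$ of the hyperplane has a coordinate $t_i\ge1/q$. Its depth is therefore at most $2C_1q^{\alpha-1}$. By (16), its outlyingness is at least

$$\frac{1/q-K\sigma_0}{2K\sigma_0},$$

which is at least $p^{1/\alpha-1}/C$ for large $p$.

(c) Let $t=T(X_n)$. The vector $\Pi_1t$ has coordinate sum one and is supported on the first part. So $(\Pi_1t)_i\ge1/q$ for some $i$ in that part, while $(\Pi_2t)_i=0$. For $l=1$ or $l=2$, equivariance therefore gives

$$|(T(A_lX_n)-T(X_n))_i|=\eta\,|(\Pi_lt-t)_i|\ge\frac{\eta}{2q}.$$

In one of the steps from $X_n$ to $A_lX_n$, the $i$th coordinate of $T$ moves by at least $\eta m/(4qn)$. This step starts at a regular sample whose modified MAD in that coordinate is at most $2K\sigma_0$. The bias at that sample is thus at least $\eta m/(8Kqn\sigma_0)$, which proves (c).

*The sample for* (a) *and* (d). Let $x=R(\theta_1,\dots,\theta_p)'$, with independent copies $\theta_i$ of $\theta$. For $f(x)=a'x+b$, take $b(f)=b$, $\sigma(f)=\|a\|_\alpha=(\sum_i|a_i|^\alpha)^{1/\alpha}$ and $\xi_f=a'x/\|a\|_\alpha$. Then (15) holds for the identity.

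If $\alpha\ge1$, we also include in $\mathcal A$ all the maps

$$A=I+\eta\,p^{1/\alpha-1}\varepsilon e_i',\qquad \varepsilon\in\{-1,1\}^p,\quad 1\le i\le p. \tag{17}$$

They are invertible for $0<\eta<1$. By Hölder's inequality, $|a'Ax-a'x|\le\eta\|a\|_\alpha R|\theta_i|$. So (15) holds for a small $\eta$ that does not depend on $p$. Fix a sample $X_n$ that satisfies the conclusion of Lemma 5.

For a positive definite $V$, write $|a|_V=(a'Va)^{1/2}$. The average of $|\varepsilon|_V^2$ over all sign vectors is the trace of $V$. Hence there are $\varepsilon$ and $i$ with $|\varepsilon|_V\le p^{1/2}|e_i|_V$. With $a_0=p^{-1/\alpha}\varepsilon$, this reads

$$\|a_0\|_\alpha=\|e_i\|_\alpha=1,\qquad |e_i|_V\ge p^{1/\alpha-1/2}|a_0|_V. \tag{18}$$

(a) By (16), the modified MADs in the directions $a_0$ and $e_i$ both lie in $[1,2K]$. So (18) gives $d_k(X_n)\ge p^{1/\alpha-1/2}/(2K)$.

(d) Apply (18) to $V=V(X_n)$, and let $A$ be the map (17) with the same $\varepsilon$ and $i$. Then $A'a_0=a_0+\eta e_i$. For large $p$, equivariance gives

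$$\frac{a_0'V(AX_n)a_0}{a_0'V(X_n)a_0}=\frac{|a_0+\eta e_i|_V^2}{|a_0|_V^2}\ge\Bigl(\frac\eta2\,p^{1/\alpha-1/2}\Bigr)^2\ge1 .$$

The left side is a product of at most $2n/m$ ratios between successive regular hybrids. One of them is at least $(\eta p^{1/\alpha-1/2}/2)^{m/n}$. □

**PROOF OF THE REMARK ON (1).** Let $v=1-1/q$, $2v-1<u<v$ and $p=q-1$. Fix a set $Y$ of $M>p/u$ points in general position in $\mathbb R^p$. Place a copy of $\delta Y$ at each of the $q$ vertices of a simplex, so that $n=qM$.

Consider the projection on a unit vector. An interval containing at least $un>(q-2)M$ points meets at least $q-1$ clusters. It also contains more than $p$ points of one cluster. Hence $s_v\le s_u+C_2\delta$ and $s_u\ge\delta/C_2$, where $C_2$ depends only on $Y$. So (4) holds with a $K$ that does not depend on $\delta$.

Each barycentric coordinate has $vn$ sample values of order $\delta$. By Lemma 1, whose proof does not use (1), its median and its modified MAD are $O(\delta)$ whenever $(k,0)$ is admissible. Every point has a barycentric coordinate of at least $1/q$. Thus $r_k(X_n)\to\infty$ as $\delta\to0$. □
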